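# Sharp Spatial Generalisation for Translation Equivariant Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural processes (NPs) are often trained on a small window and then used on a much larger domain. Ashman et al. (2024) justified this for translation equivariant NPs under two assumptions: (1) the model has a finite receptive field; and (2) so does the ground truth. The second assumption fails for every stationary Gaussian process with a continuous non-zero kernel. In this paper, we remove it. For a stationary ground truth in any dimension, a Kullback–Leibler error of at most $\epsilon$ on the training window gives an error of at most $\epsilon+\delta$ per window on every domain. Here $\delta$ is a conditional mutual information, which vanishes for Markov fields and decays exponentially for all Matérn fields. Conversely, generalisation without loss holds for all local models only if the ground truth is Markov. The dependence of our bound on the domain and window sizes is optimal up to rounding. We also find the optimal constant and window threshold under the original assumptions.

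## 1 Introduction

NPs learn a map from observed data to predictive distributions (Garnelo et al., 2018). When the data are stationary, this map can be made translation equivariant by means of convolutions (Gordon et al., 2020; Foong et al., 2020) or attention (Ashman et al., 2024). One reason for doing so is spatial generalisation: accuracy on a small window should carry over to larger domains.

Ashman et al. (2024, Theorem 2.2) made this precise. If the model and the ground truth both have receptive field $R$, a Kullback–Leibler (KL) error of $\epsilon$ on $[0,2R]$ gives an error of at most $\lceil 2M/R\rceil\epsilon$ on $[0,M]$. A receptive field can be built into a model, but it cannot be imposed on the ground truth. Even for an Ornstein–Uhlenbeck process, noisy observations at every distance affect the posterior. On a larger domain the true posterior therefore improves, and a local model could fall further behind it.

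We determine when this can happen. The paper makes three contributions:

1. We prove a generalisation theorem with no receptive field assumption on the ground truth (Theorem 3.1). It also covers autoregressive models. We show that generalisation without loss characterises Markov ground truths (Theorem 3.2).
2. Under the original assumptions, we shrink the training window from $2R$ to any length above $3R/2$ and improve the constant (Theorem 3.3). We give matching lower bounds for Theorems 3.1 and 3.3 (Theorem 3.4).
3. We evaluate the new bound for all Matérn processes. We also obtain bounds with no additive term for compactly supported kernels and, under Poisson sampling, for general stationary ground truths (Section 4).

## 2 Background

Inputs lie in $\mathbb R^d$ and outputs in $\mathbb R$. Distances between inputs are measured in the maximum norm. Cubes are closed and axis-parallel, $Q_L=[0,L]^d$, and $U^m$ is the set of points within distance $m$ of $U$.

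A *task* $(\mathbf x,\mathcal D)$ consists of a finite list $\mathbf x$ of distinct target inputs and a finite multiset $\mathcal D$ of input–output pairs, the context. Context inputs may repeat. A task *lies in* $U$ if all its inputs do, and $\mathcal D|_U$ is the part of $\mathcal D$ with inputs in $U$.

Given a window length $L$, call $\mathbf x$ *$N$-sparse* if every cube of side $L$ contains at most $N$ targets. Let $n_h(\mathbf x)$ be the least number of cubes of side $h\ge0$ that cover $\mathbf x$. For targets in $Q_M$ and $h>0$, we have $n_h(\mathbf x)\le\lceil M/h\rceil^d$.

### 2.1 Prediction Maps and Receptive Fields

A *prediction map* $\pi$ sends a context to a stochastic process, whose marginal at $\mathbf x$ is written $P_{\mathbf x}\pi(\mathcal D)$. It is *translation equivariant* if this marginal is unchanged when the whole task is translated. It has *receptive field* $R$ if the marginal depends only on the context within distance $R/2$ of $\mathbf x$.

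A stochastic process has receptive field $R$ if, for all $\mathbf x$ and $\mathbf x'$, its conditional law at $\mathbf x$ given its values at $\mathbf x'$ depends only on the values within distance $R/2$ of $\mathbf x$. We call $\pi$ *$R$-local* if it is translation equivariant and both $\pi$ and every $\pi(\mathcal D)$ have receptive field $R$.

**Theorem 2.1** (Ashman et al., 2024, Theorem 2.2)**.** *Let $d=1$ and let $\pi_1,\pi_2$ be $R$-local. Suppose that $\mathrm{KL}[P_{\mathbf x}\pi_1(\mathcal D)\,\|\,P_{\mathbf x}\pi_2(\mathcal D)]\le\epsilon$ for all tasks in $[0,2R]$ with at most $N$ targets. Then this divergence is at most $\lceil 2M/R\rceil\epsilon$ for all tasks in $[0,M]$ with at most $N$ targets.*

Ashman et al. offer Gaussian processes (GPs) with compactly supported kernels as an example of an admissible ground truth. These do not in fact satisfy the assumption.

**Proposition 2.2.** *A stationary GP with a continuous kernel $k\not\equiv0$ has no finite receptive field. Neither does its posterior prediction map, with or without Gaussian observation noise.*

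The proof is in Appendix C.

### 2.2 Ground Truths and Models

A *ground truth* is a stationary random field $f$ that is continuous in probability and has finite variance. An observation at $x$ is $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Bayes' rule defines, for every task, the posterior law $p(\mathbf x,\mathcal D)$ of the observations at the targets. We write $f_U=(f(x))_{x\in U}$.

A *model* is a measurable kernel $q(\mathrm dy\mid x,H,\mathcal D)$, where $H$ lists the earlier targets and their outputs. Its prediction is
$$q(\mathbf x,\mathcal D)=\prod_i q\big(\mathrm dy_i\mid x_i,(x_j,y_j)_{j<i},\mathcal D\big).$$
All models are taken to be translation equivariant: the kernel is unchanged when all inputs are translated together. A model has *reach* $w$ if there is a cube $F\ni0$ of side $w$, its *footprint*, such that the kernel uses only the parts of $H$ and $\mathcal D$ in $x+F$. Examples are as follows.

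- A conditional NP (CNP) is a model that ignores $H$. If it has receptive field $R$, it has reach $R$.
- The same CNP used autoregressively (Bruinsma et al., 2023) has reach $R$.
- A measurable $R$-local prediction map has reach $2R$, because each conditional depends on the earlier targets within $R/2$ and on the context within a further $R/2$. For $d=1$ we may always list the targets in increasing order, and then the reach is $3R/2$.

The *loss* and the *average loss* are
$$\Lambda(\mathbf x,\mathcal D)=\mathrm{KL}[p(\mathbf x,\mathcal D)\,\|\,q(\mathbf x,\mathcal D)],\qquad \bar\Lambda(\mathbf x,\mathbf z)=\mathbb E\,\Lambda(\mathbf x,\mathcal D_{\mathbf z}),$$
where $\mathcal D_{\mathbf z}$ consists of observations of the ground truth at the context inputs $\mathbf z$. We also call $(\mathbf x,\mathbf z)$ a task. Up to a term that does not depend on the model, $\bar\Lambda$ is the expected negative log-likelihood. It is the appropriate measure for GPs, whose posterior means are unbounded in the context outputs.

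## 3 Spatial Generalisation without a Local Ground Truth

### 3.1 The Generalisation Bound

**Definitions for theorem.** For a cube $U$ of side $\ell$ and for $m>0$, define the *Markov defect*
$$\delta(\ell,m)=I\big(f_U\,;\,f_{\mathbb R^d\setminus U^m}\,\big|\,f_{U^m\setminus U}\big).$$
It measures the dependence between the inside and the outside of a shell of thickness $m$ once the field on the shell is known. It does not depend on the model, the task or the noise level.

**Theorem 3.1.** *Consider any ground truth and any model of reach $w$. Let $m>0$, $h\ge0$, $L=h+w+2m$ and $\delta=\delta(h+w,m)$.*

1. *Suppose that $\bar\Lambda\le\epsilon$ for all tasks in $Q_L$ with at most $N$ targets. Then every task in $\mathbb R^d$ with $N$-sparse targets satisfies*
$$\bar\Lambda(\mathbf x,\mathbf z)\le n_h(\mathbf x)\,(\epsilon+\delta).$$
2. *Suppose that $\delta=0$ and that $\Lambda\le\epsilon$ for all tasks in $Q_L$ with at most $N$ targets. Then every task in $\mathbb R^d$ with $N$-sparse targets satisfies*
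$$\Lambda(\mathbf x,\mathcal D)\le n_h(\mathbf x)\,\epsilon.$$

The proof is in Appendix A. As in Theorem 2.1, the hypothesis allows contexts of any size, and the proof exploits this. We fill a shell just beyond the reach of the model with observations. The model cannot see them, but the true posterior learns the field on the shell exactly. If $\delta=0$, no data further away can tell it more. The hardest tasks thus already occur inside the training window.

The defect vanishes for all $m>0$ if $f$ is a stationary Markov process on the line, or a Matérn field with $\nu+d/2\in\mathbb N$ (Proposition 4.1). In such cases, letting $m\downarrow0$ with $L>w$ fixed bounds the loss for targets in $Q_M$ by
$$\big(\lfloor M/(L-w)\rfloor+1\big)^d\,\epsilon.\tag{1}$$
For $d=1$ and $L=2R$, the factor is $\lfloor 2M/R\rfloor+1$ for the models of Theorem 2.1. It is $\lfloor M/R\rfloor+1$ for CNPs and autoregressive CNPs. No mixing assumption is needed, the context may lie anywhere, and the total number of targets may grow with the domain.

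### 3.2 Necessity of the Markov Property

Call the ground truth *Markov* if, for every $\ell>0$, there is an $m>0$ with $\delta(\ell,m)=0$. Say that it *admits generalisation without loss* if, for every $R>0$, there is an $L$ such that every CNP with receptive field $R$ satisfies
$$\sup_{(x,\mathbf z)\text{ in }\mathbb R^d}\bar\Lambda(x,\mathbf z)=\sup_{(x,\mathbf z)\text{ in }Q_L}\bar\Lambda(x,\mathbf z).$$
Both suprema are over tasks with one target.

**Theorem 3.2.** *(1) A ground truth admits generalisation without loss if and only if (2) it is Markov.*

The proof is in Appendix A. In particular, the term $\delta$ cannot be deleted from Theorem 3.1 for any ground truth that is not Markov.

### 3.3 Optimal Constants

Theorem 2.1 can also be strengthened under its own assumptions.

**Theorem 3.3.** *Let $\pi_1,\pi_2$ be $R$-local and let $M\ge L>3R/2$. Suppose that $\mathrm{KL}[P_{\mathbf x}\pi_1(\mathcal D)\,\|\,P_{\mathbf x}\pi_2(\mathcal D)]\le\epsilon$ for all tasks in $Q_L$ with at most $N$ targets. Then every task in $Q_M$ with $N$-sparse targets satisfies*
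$$\mathrm{KL}[P_{\mathbf x}\pi_1(\mathcal D)\,\|\,P_{\mathbf x}\pi_2(\mathcal D)]\le\left\lceil\frac{M-3R/2}{L-3R/2}\right\rceil^d\epsilon.\tag{2}$$

For $d=1$ and $L=2R$, the factor is $\lceil 2M/R\rceil-3$. Neither (1) nor (2) can be improved, apart from rounding.

**Theorem 3.4.** *Let $f\equiv0$ and $\sigma=1$, so that $\delta\equiv0$ and the true prediction map is $R$-local. Let $\epsilon>0$ and $M\ge L$.*

1. *If $L>R$, some CNP with receptive field $R$ has loss at most $\epsilon$ on all tasks in $Q_L$, and loss at least $\big(\frac{M}{L-R}\big)^d\epsilon$ on a task with targets in $Q_M$.*
2. *If $L>3R/2$, some $R$-local prediction map has loss at most $\epsilon$ on all tasks in $Q_L$, and loss at least $\big(\frac{M-3R/2}{L-3R/2}\big)^d\epsilon$ on a task in $Q_M$.*

*These losses do not depend on the context outputs, and the targets are $N$-sparse for an $N$ that depends only on $L$, $R$ and $d$. If $L<R$ in (1), or $L<3R/2$ in (2), the loss can be zero on all tasks in $Q_L$ and arbitrarily large on another task.*

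Both theorems are proved in Appendix B.

## 4 Examples and Extensions

### 4.1 Matérn Kernels

The Matérn GP of smoothness $\nu>0$ has spectral density $\hat k(\omega)\propto(\kappa^2+\|\omega\|_2^2)^{-s}$, where $s=\nu+d/2$. For these ground truths, both terms in Theorem 3.1(1) can be made small.

**Proposition 4.1.** *For a Matérn GP there are constants $C,c>0$, depending only on the kernel, such that:*

1. *$\delta(\ell,m)\le C\ell^de^{-cm}$ whenever $m\ge1$ and the right-hand side is at most $1$. If $s$ is an integer, then $\delta(\ell,m)=0$ for all $m>0$.*
2. *For $R\ge1$, the model that conditions exactly on the context and earlier targets within distance $R/2$ has $\bar\Lambda\le CN/R$ on every task with at most $N$ targets.*

The proof is in Appendix C. A shell of thickness $O(\log(\ell/\epsilon))$ therefore gives $\delta\le\epsilon$. The case of integer $s$ is the classical Markov property of these fields (Pitt, 1971; Rozanov, 1977). It includes the Matérn-5/2 kernel on the line.

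### 4.2 Compactly Supported Kernels

The next theorem covers the example that motivated Theorem 2.1, with no additive term. It also needs accuracy only on pieces of the given task.

**Theorem 4.2.** *Let the ground truth be a GP whose kernel $k$ vanishes outside $[-m,m]^d$. Consider a model of reach $w$, and let $L=h+w+4jm$ with $h\ge0$ and $j$ a positive integer. If the restriction of a task $(\mathbf x,\mathbf z)$ to each cube of side $L$ has average loss at most $\epsilon$, then*
$$\bar\Lambda(\mathbf x,\mathbf z)\le\frac{n_h(\mathbf x)\,\epsilon}{1-(1-1/K)^j}.$$
*Here $K=1+nk(0)/\sigma^2$, where $n$ is the largest number of inputs of the task in a cube of side $2m$. If $\hat k(\omega)\asymp(1+\|\omega\|_2^2)^{-s}$ for some $s>d/2$, then $K$ can instead be chosen to depend only on $k$ and $m$.*

The proof is in Appendix C. The spectral condition holds for Wendland kernels of class $C^2$ or smoother (Wendland, 2004, Chapter 10). For these kernels the constant is independent of the noise level and of the density of the inputs.

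### 4.3 Random Tasks

Training controls the loss only on average over tasks. Draw the context and target inputs from independent homogeneous Poisson processes on $Q_M$, and list the targets in uniformly random order. Let $\mathcal L(M)=M^{-d}\,\mathbb E\bar\Lambda(\mathbf x,\mathbf z)$ be the expected loss per unit volume.

**Theorem 4.3.** *Fix any ground truth, the two intensities, a footprint $F$ and $\eta>0$. There is an $L_0$ such that every model with footprint $F$ satisfies $\mathcal L(M)\le(1+\eta)\mathcal L(L)$ whenever $M\ge L\ge L_0$.*

The proof is in Appendix D. The theorem gives no rate for $L_0$, but it applies to squared-exponential and periodic kernels, and to mixtures over kernel hyperparameters.

## 5 Related Work

**Spatial generalisation.** The closest result is Theorem 2.1; see also Bruinsma (2022, Section 5.4). We take from it the scheme of applying the chain rule and translating each group of terms into the training window. Theorem 3.3 refines that argument, using the subadditivity of KL along Markov chains (see Ding et al., 2020). Owerko et al. (2023) transfer the mean squared error of a convolutional network from a window to the whole space. They bound the risk of the network itself. We bound its excess over a Bayes predictor whose information grows with the domain. Table 1 compares the bounds.

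**Table 1.** Bounds for targets in $Q_M$. In each row, $h$ is tied to the window length $L$ as in the theorem cited.

| Result | Ground truth | Model | Bound |
|---|---|---|---|
| Ashman et al. (2024) | $R$-local | $R$-local | $\lceil 2M/R\rceil\epsilon$, for $d=1$, $L=2R$ |
| Theorem 3.3 | $R$-local | $R$-local | $\lceil (M-3R/2)/(L-3R/2)\rceil^d\epsilon$ |
| Theorem 3.1 | stationary | finite reach | $\lceil M/h\rceil^d(\epsilon+\delta)$ |
| Theorem 4.2 | GP, compactly supported kernel | finite reach | $\lceil M/h\rceil^d\epsilon/(1-(1-1/K)^j)$ |

**Local conditioning.** Products of local conditionals go back to Vecchia (1988). Sigrist (2026) parameterises them by neural networks and splits their loss into a locality gap and a model gap. This identity is our Lemma A.1. The new step here is to control the locality gap on the whole space by the loss on one window. The cut-off iteration behind Theorem 4.2 adapts an idea from numerical homogenisation (Målqvist & Peterseim, 2014), which underlies the screening estimates of Schäfer et al. (2021).

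**Markov random fields.** Writing a local law as a mixture over boundary conditions is standard in statistical mechanics (Dobrushin, 1968). We realise such boundary conditions as limits of admissible contexts. Conditional mutual information across a shell is also an established measure of departure from the Markov property. For Gaussian fields it is governed by the off-diagonal block of the precision operator (see Chen & Grover, 2026), as in our proof of Proposition 4.1.

## 6 Conclusion

Spatial generalisation of translation equivariant NPs does not require a local ground truth. Its additional cost is at most the Markov defect per window, and generalisation without loss characterises Markov fields. Two limitations remain. (1) The model must have finite reach, which latent-variable NPs generally do not. Some restriction is unavoidable, since a translation equivariant model can behave arbitrarily on tasks too wide for the window. (2) For analytic fields $\delta=0$, but a densely observed shell reveals the whole field, so the uniform $\epsilon$ of Theorem 3.1 cannot be made arbitrarily small. Theorem 4.3 covers these fields, though without a rate.

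## References

Ashman, M., Diaconu, C., Kim, J., Sivaraya, L., Markou, S., Requeima, J., Bruinsma, W. P., and Turner, R. E. Translation equivariant transformer neural processes. *ICML*, 2024. arXiv:2406.12409.

Bruinsma, W. P. *Convolutional Conditional Neural Processes*. PhD thesis, University of Cambridge, 2022. arXiv:2408.09583.

Bruinsma, W. P., Markou, S., Requeima, J., et al. Autoregressive conditional neural processes. *ICLR*, 2023.

Chen, Y.-H. and Grover, T. Markov length can diverge in systems whose universal physics is spatially Markovian. arXiv:2610.11235, 2026.

Ding, M., Daskalakis, C., and Feizi, S. GANs with conditional independence graphs: On subadditivity of probability divergences. arXiv:2003.00652, 2020.

Dobrushin, R. L. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory Probab. Appl.*, 13, 1968.

Foong, A. Y. K., Bruinsma, W. P., Gordon, J., Dubois, Y., Requeima, J., and Turner, R. E. Meta-learning stationary stochastic process prediction with convolutional neural processes. *NeurIPS*, 2020.

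Garnelo, M., Rosenbaum, D., Maddison, C., et al. Conditional neural processes. *ICML*, 2018.

Gordon, J., Bruinsma, W. P., Foong, A. Y. K., Requeima, J., Dubois, Y., and Turner, R. E. Convolutional conditional neural processes. *ICLR*, 2020.

Gray, R. M. *Entropy and Information Theory*. Springer, 2nd edition, 2011.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Målqvist, A. and Peterseim, D. Localization of elliptic multiscale problems. *Math. Comp.*, 83, 2014.

Owerko, D., Kanatsoulis, C. I., Bondarchuk, J., Bucci, D. J., and Ribeiro, A. Transferability of convolutional neural networks in stationary learning tasks. arXiv:2307.11588, 2023.

Pitt, L. D. A Markov property for Gaussian processes with a multidimensional parameter. *Arch. Rational Mech. Anal.*, 43, 1971.

Rozanov, Yu. A. Markov random fields and stochastic partial differential equations. *Math. USSR-Sb.*, 32, 1977.

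Schäfer, F., Sullivan, T. J., and Owhadi, H. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 19, 2021.

Sigrist, F. Neural Vecchia processes. arXiv:2612.39732, 2026.

Vecchia, A. V. Estimation and model identification for continuous spatial processes. *J. R. Stat. Soc. B*, 50, 1988.

Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2004.

## A Proofs for Subsections 3.1 and 3.2

We use the chain rules, the data-processing inequality, and the convexity and joint lower semicontinuity of KL. We also use that $I(y;\mathcal G_k)\uparrow I(y;\bigvee_k\mathcal G_k)$ for increasing $\sigma$-fields $\mathcal G_k$ (Gray, 2011). The mutual information between one observation and any collection of field values and other observations is at most
$$C_0=\tfrac12\log\big(1+\operatorname{Var}f(0)/\sigma^2\big).$$

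For a task $(\mathbf x,\mathbf z)$, let $O_i$ consist of the context observations and the target observations $y_1,\dots,y_{i-1}$. Let $O_i(E)$ consist of those with inputs in $E$, and put $F_i=x_i+F$. The $i$th kernel $q_i$ of the model is a function of $O_i(F_i)$. Set
$$a_i=\mathbb E\,\mathrm{KL}\big[\operatorname{Law}(y_i\mid O_i(F_i))\,\|\,q_i\big].$$

**Lemma A.1.** $\bar\Lambda(\mathbf x,\mathbf z)=\sum_i\big[a_i+I(y_i;O_i\mid O_i(F_i))\big]$.

*Proof.* The chain rule gives $\bar\Lambda=\sum_i\mathbb E\,\mathrm{KL}[\operatorname{Law}(y_i\mid O_i)\,\|\,q_i]$. If $a_i<\infty$, insert $\operatorname{Law}(y_i\mid O_i(F_i))$ into the $i$th likelihood ratio to obtain the two terms. If $a_i=\infty$, the $i$th summand is infinite by convexity. ∎

A *probe sequence* for a non-empty set $E$ is a sequence $\zeta_1,\zeta_2,\ldots\in E$ that visits each point of a countable dense subset of $E$ infinitely often. Let $u_1,u_2,\dots$ be fresh observations at these inputs. By the strong law of large numbers and continuity in probability, they generate the same $\sigma$-field as $f_E$ and the probe noise, up to null sets. Since this noise is independent of everything else,
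$$I(y;O,u_1,\dots,u_k)\uparrow I(y;O,f_E)\tag{3}$$
for any other observation $y$ and any collection $O$ of further observations and field values.

*Proof of Theorem 3.1.* Cover the targets by $n_h(\mathbf x)$ cubes of side $h$, and assign each target to one cube that contains it. Fix one such cube $C$, and let $B$ index the targets assigned to it. Put
$$U=C+F,\qquad S=U^m\setminus U,\qquad V=\mathbb R^d\setminus U^m.$$
Let $T\supseteq B$ index all targets in $U$, in their original order. Then $|T|\le N$, and $F_i\subseteq U$ for $i\in B$. The cube $U^m$ has side $L$, so the hypothesis applies to tasks in $U^m$ by stationarity and equivariance. Fix a probe sequence for $S$. It suffices to bound the contribution of $B$ to the chain rule by $\epsilon+\delta$.

*Part (1).* Apply Lemma A.1 to the task with targets $\mathbf x_T$ and context inputs $\mathbf z|_U,\zeta_1,\dots,\zeta_k$. For $i\in B$, the observations in $F_i$ are the same as in the original task, so $a_i$ is unchanged. Drop the non-negative terms with $i\notin B$ and let $k\to\infty$. By (3),
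$$\sum_{i\in B}\big[a_i+I(y_i;O_i(U),f_S\mid O_i(F_i))\big]\le\epsilon.\tag{4}$$
Observations outside $U$ are obtained from $(f_S,f_V)$ by adding independent noise. Hence, for $i\in B$,
$$I(y_i;O_i\mid O_i(F_i))\le I(y_i;O_i(U),f_S\mid O_i(F_i))+I(y_i;f_V\mid O_i(U),f_S).\tag{5}$$
Let $Y$ denote the context observations in $U$. The chain rule and data processing give
$$\sum_{i\in T}I(y_i;f_V\mid O_i(U),f_S)=I(\mathbf y_T;f_V\mid Y,f_S)\le I(\mathbf y_T,Y;f_V\mid f_S)\le\delta.\tag{6}$$
By (4)–(6), the terms of Lemma A.1 with $i\in B$ sum to at most $\epsilon+\delta$ for the original task.

*Part (2).* Let $\mathbb P$ be the joint prior law of $f$, the target noise and the probe noise. For a fixed context $\mathcal D$, let
$$\lambda_{\mathcal D}=\prod_{(z,y)\in\mathcal D}\mathcal N(y\mid f(z),\sigma^2),\qquad \mathrm d\mathbb P^{\mathcal D}\propto\lambda_{\mathcal D}\,\mathrm d\mathbb P.$$
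The likelihood is positive and bounded, so all these measures have the same null sets. Let $\mathcal G=\sigma(u_1,u_2,\dots)$. Under $\mathbb P^{\mathcal D|_U}$, let $\mu_k$ be the conditional law of $\mathbf y_T$ given $u_1,\dots,u_k$, and let $\mu_\infty$ be its conditional law given $\mathcal G$. Bayes' rule gives
$$\mu_k=p(\mathbf x_T,\mathcal D_k),\qquad \mathcal D_k=\mathcal D|_U\cup\{(\zeta_j,u_j):j\le k\}.$$
By martingale convergence, the corresponding conditional laws of $f(\mathbf x_T)$ converge weakly, almost surely. Convolution with the Gaussian noise makes the densities converge pointwise. By Scheffé's lemma, $\mu_k\to\mu_\infty$ in total variation.

For a law $\mu$ on $\mathbb R^T$, write $\mu_{\le i}$ and $\mu_{<i}$ for its marginals on the indices of $T$ up to $i$ and before $i$. Define
$$\Psi(\mu)=\sum_{i\in B}\mathrm{KL}[\mu_{\le i}\,\|\,\mu_{<i}\otimes q_i],$$
where $q_i$ is the kernel of the model in the task $(\mathbf x,\mathcal D)$. This is well defined because $F_i\subseteq U$, and it is lower semicontinuous in total variation. For $i\in B$, the model uses the same kernel $q_i$ in the task $(\mathbf x_T,\mathcal D_k)$. The chain rule therefore gives $\Psi(\mu_k)\le\Lambda(\mathbf x_T,\mathcal D_k)\le\epsilon$. Hence $\Psi(\mu_\infty)\le\epsilon$ almost surely.

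Let $\mathbf y'$ denote the target observations outside $U$. Since $\delta=0$, the collections $(f_U,\mathbf y_T)$ and $(f_{S\cup V},\mathbf y')$ are conditionally independent given $\mathcal G$ under $\mathbb P$. Moreover, $\lambda_{\mathcal D}=\lambda_{\mathcal D|_U}\lambda_{\mathcal D|_{S\cup V}}$. Thus, for bounded measurable $\varphi$,
$$\mathbb E^{\mathcal D}[\varphi(\mathbf y_T)\mid\mathcal G,\mathbf y']=\frac{\mathbb E[\varphi(\mathbf y_T)\lambda_{\mathcal D|_U}\mid\mathcal G]}{\mathbb E[\lambda_{\mathcal D|_U}\mid\mathcal G]}=\int\varphi\,\mathrm d\mu_\infty.$$
Each $q_i$ is a function of $\mathbf y_{<i}$, so convexity of KL gives
$$\begin{aligned}\sum_{i\in B}\mathbb E^{\mathcal D}\,\mathrm{KL}\big[\operatorname{Law}^{\mathcal D}(y_i\mid\mathbf y_{<i})\,\|\,q_i\big]&\le\sum_{i\in B}\mathbb E^{\mathcal D}\,\mathrm{KL}\big[\operatorname{Law}^{\mathcal D}(y_i\mid\mathbf y_{<i},\mathcal G,\mathbf y')\,\|\,q_i\big]\\&=\mathbb E^{\mathcal D}\,\Psi(\mu_\infty)\le\epsilon.\end{aligned}$$
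The left-hand side is the contribution of $B$ to $\Lambda(\mathbf x,\mathcal D)$. ∎

*Proof of Theorem 3.2.* If the ground truth is Markov, choose $m$ with $\delta(R,m)=0$ and apply Theorem 3.1(1) with $w=R$, $h=0$ and $N=1$.

Conversely, assume generalisation without loss. Let $U$ be a cube of side $r$, and let $L$ be the window length for $R=2r$. Enlarging $L$, we may assume that $L>r$. Fix $x\in U$ and put
$$A=x+[-r,r]^d,\qquad W=x+[-L,L]^d,$$
so that $U\subseteq A\subseteq W\subseteq U^L$. Let $y$ be an observation at $x$. For a finite multiset $\mathbf a$ in $A$, with independent-noise observations $\mathbf y_{\mathbf a}$, write $J(\mathbf a,E)=I(y;\mathbf y_{\mathbf a},f_E)$.

Fix $\mathbf a$ and define a CNP with receptive field $R$ as follows. At a target $x'$, it predicts $\mathcal N(t,1)$ if the context inputs within distance $r$ are exactly $\mathbf a+(x'-x)$. Otherwise it returns the true posterior given the context within distance $r$. The quantity
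$$b=\mathbb E\,\mathrm{KL}[\operatorname{Law}(y\mid\mathbf y_{\mathbf a})\,\|\,\mathcal N(t,1)]$$
is finite and tends to infinity with $t$. Choose $t$ so that $b>C_0$.

By Lemma A.1, tasks of the second kind have average loss at most $C_0$. A task of the first kind, translated so that its target is $x$, has average loss $b+I(y;\mathbf y_{\mathbf z'}\mid\mathbf y_{\mathbf a})$, where $\mathbf z'$ lists its context inputs outside $A$. By (3), the supremum over all tasks is $b+I(y;f_{A^c}\mid\mathbf y_{\mathbf a})$. A task in $Q_L$ lies in $W$ after this translation, so the supremum over such tasks is at most $b+I(y;f_{W\setminus A}\mid\mathbf y_{\mathbf a})$. The two suprema are equal by assumption. Therefore
$$J(\mathbf a,A^c)=J(\mathbf a,W\setminus A)\quad\text{for every finite }\mathbf a\text{ in }A.$$

Now take $\mathbf a$ in $U$, append the first $k$ inputs of a probe sequence for $A\setminus U$, and let $k\to\infty$. By (3),
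$$J(\mathbf a,U^c)=J(\mathbf a,W\setminus U)\le J(\mathbf a,U^L\setminus U)\le J(\mathbf a,U^c).$$
With $S=U^L\setminus U$ and $V=\mathbb R^d\setminus U^L$, this says that $I(y;f_V\mid\mathbf y_{\mathbf a},f_S)=0$. It holds for every $x\in U$ and every finite $\mathbf a$ in $U$. Along a probe sequence for $U$, the chain rule then gives $I(u_1,\dots,u_k;f_V\mid f_S)=0$ for all $k$. The probes determine $f_U$, so $\delta(r,L)=0$. ∎

## B Proofs for Subsection 3.3

Put $r=R/2$.

*Proof of Theorem 3.3.* Fix a coordinate, and suppose that in this coordinate the task lies in $[0,M']$ with $M'>L$. Divide the targets into groups $1$, $2$ and $3$, according to whether the coordinate is below $L-2r$, in $[L-2r,L-r]$, or above $L-r$. Write $\Delta_{12}$ for the divergence at the targets of groups $1$ and $2$, and similarly for other groups.

Groups $1$ and $3$ are more than $r$ apart. Under both $\pi_1(\mathcal D)$ and $\pi_2(\mathcal D)$, the law of group $3$ given groups $1$ and $2$ therefore depends only on group $2$. Let $\Delta_{3\mid2}$ be the expected divergence between these conditional laws. The chain rule gives
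$$\Delta_{123}=\Delta_{12}+\Delta_{3\mid2}\le\Delta_{12}+\Delta_{23}.$$
The maps have receptive field $R$. In $\Delta_{12}$ we may thus discard the context with coordinate above $L$, and in $\Delta_{23}$ the context with coordinate below $L-3r$.

The divergence is therefore at most the sum of the divergences of two subtasks, lying in $[0,L]$ and $[L-3r,M']$ in the chosen coordinate. Starting from $M'=M$ and repeating on the second subtask yields $\lceil(M-3r)/(L-3r)\rceil$ subtasks of width at most $L$. Apply the same procedure to each of them in the next coordinate, and so on. Each final subtask lies in a cube of side $L$ and has at most $N$ targets. By equivariance, its divergence is at most $\epsilon$. ∎

*Proof of Theorem 3.4.* Let $b=2r$ in part (1) and $b=3r$ in part (2), and put $\mathbf 1=(1,\dots,1)$. For $L>b$, choose a positive integer $j$ with $s=(L-b)/j\le r/2$. Call $c\in\mathbb R^d$ *marked* by $\mathcal D$ if:

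1. both points $c\pm\frac b2\mathbf 1$ are inputs of $\mathcal D$;
2. $c$ is a repeated input of $\mathcal D$, and no other point within distance $s$ is; and
3. neither of $c\pm r\mathbf 1$ is a repeated input.

Marked points are more than $s$ apart. If $\mathcal D$ lies in $Q_L$, they lie in a cube of side $L-b=js$, so there are at most $j^d$ of them.

For part (1), let the CNP predict $\mathcal N(t,1)$ at marked points and $\mathcal N(0,1)$ elsewhere, where $t^2/2=\epsilon/j^d$. It has receptive field $R$, and its loss is $\epsilon/j^d$ times the number of marked targets.

For part (2), predict independent standard normal values, except that the values at $c\pm\frac r2\mathbf 1$ are jointly normal with correlation $\rho$ whenever $c$ is marked. Choose $\rho$ with $-\frac12\log(1-\rho^2)=\epsilon/j^d$. The third condition makes these pairs disjoint. The predicted process consists of independent blocks of diameter at most $r$, so it has receptive field $R$. A mark affects the marginal at $\mathbf x$ only if both points of its pair are targets. All three conditions concern inputs within distance $r$ of that pair, so the map also has receptive field $R$. Its loss is $\epsilon/j^d$ times the number of marked pairs among the targets.

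In both cases the loss on $Q_L$ is at most $\epsilon$. Let $M_0=M$ in part (1) and $M_0=M-3r$ in part (2). In the cube of side $M_0$ concentric with $Q_M$, place a grid of spacing $s'>s$ such that $r$ is not a multiple of $s'$. For $s'$ close to $s$, the grid has $\lceil M_0/s\rceil^d$ points. Let the context contain each grid point $c$ twice, and each remaining point of the form $c\pm\frac b2\mathbf 1$ once. Every grid point is then marked.

Take as targets the grid points in part (1) and their pairs in part (2). The loss is at least $(M_0/s)^d\epsilon/j^d=(M_0/(L-b))^d\epsilon$. A cube of side $L$ contains at most $2(L/s+1)^d$ targets.

If $L<b$, take $s=r/2$. No context in $Q_L$ marks any point, and the loss per mark can be chosen freely. ∎

## C Proofs for Gaussian Processes

*Proof of Proposition 2.2.* Suppose that one of the receptive fields is finite. Conditioning on a single distant point shows that $k$ has compact support. In particular, $k$ has a spectral density and is strictly positive definite. Choose $t\ne0$ with $k(t)\ne0$, and replace $t$ by its largest integer multiple with this property.

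The covariance matrix $\Sigma$ of the values at $0,t,\dots,nt$, with or without noise, is then invertible and tridiagonal. The corner entry of its inverse is $\pm k(t)^n/\det\Sigma\ne0$. So the conditional mean at $0$ given the other $n$ values depends on the value at $nt$. As $n$ is arbitrary, this is a contradiction. ∎

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Consider finitely many noisy observations with inputs $z_a$ and covariance matrix $\Sigma$. For $E\subseteq\mathbb R^d$, a subscript $E$ on a vector or matrix denotes restriction to the inputs in $E$. The representer theorem gives
$$\|v\|_E^2:=v_E^\top\Sigma_E^{-1}v_E=\min_{g\in\mathcal H}\Big\{\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{z_a\in E}(v_a-g(z_a))^2\Big\}.\tag{7}$$

**Lemma C.1.** *Let $\chi\colon\mathbb R^d\to[-1,1]$ vanish outside $E$, and suppose that $\chi(z_a)v_a=v_a$ for all $a$. If $K\ge1$ and $\|\chi g\|_{\mathcal H}^2\le K\|g\|_{\mathcal H}^2$ for all $g\in\mathcal H$, then $\|v\|_{\mathbb R^d}^2\le K\|v\|_E^2$.*

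*Proof.* Let $g$ attain the minimum in (7) for $E$, and use $\chi g$ in (7) for $\mathbb R^d$. Its residuals are $\chi(z_a)(v_a-g(z_a))$. ∎

We apply this to the observations $(y_i,O_i)$. Let $e$ be the unit vector that indexes $y_i$. For $E\ni x_i$, put
$$\tau(E)=\|e\|_E^2=\frac1{\operatorname{Var}(y_i\mid O_i(E))},\qquad\iota(E)=I(y_i;O_i\mid O_i(E))=\frac12\log\frac{\tau(\mathbb R^d)}{\tau(E)}.$$

*Proof of Proposition 4.1. Part (1).* Let $U$ be a cube of side $\ell$, with $S=U^m\setminus U$ and $V=\mathbb R^d\setminus U^m$. The space $\mathcal H$ is the Sobolev space $H^s$, with $\|g\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat g|^2/\hat k$. In particular, $\|g\|_{L^2}^2\le\hat k(0)\|g\|_{\mathcal H}^2$.

The residual field $f-\mathbb E[f\mid f_S]$ is independent of $f_S$, so $\delta$ is the mutual information between its restrictions to $U$ and $V$. Its covariance is the reproducing kernel of $\mathcal H_0=\{g\in\mathcal H:g|_S=0\}$. Multiplication by a smooth cut-off shows that $\mathcal H_0$ is the direct sum of the closed subspaces $\mathcal H_U$ and $\mathcal H_V$ of functions that vanish off $U$ and off $V$.

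Let $\beta$ be the inverse Fourier transform of $1/\hat k$. If $s$ is an integer, $\beta$ is supported at the origin. In general, choose an integer $n>s$. Then $\beta$ is a multiple of $(\kappa^2-\nabla^2)^n$ applied to the Bessel kernel with transform $(\kappa^2+\|\omega\|_2^2)^{s-n}$. It is therefore smooth away from the origin and decays exponentially. For $g\in\mathcal H_U$ and $g'\in\mathcal H_V$ the supports are separated, so
$$\langle g,g'\rangle_{\mathcal H}=\int_U\int_Vg(x)\,\beta(x-x')\,g'(x')\,\mathrm dx'\,\mathrm dx.$$
Let $\Gamma\colon\mathcal H_U\to\mathcal H_V$ represent this form. Its Hilbert–Schmidt norm $\theta$ satisfies
$$\theta^2\le\hat k(0)^2\,\ell^d\int_{\|u\|_\infty>m}\beta(u)^2\,\mathrm du.$$
Thus $\theta=0$ for integer $s$, and $4\theta^2\le C\ell^de^{-cm}$ for all $s$ when $m\ge1$. It remains to show that $\delta\le4\theta^2$ when $\theta\le1/2$.

On the Hilbert space $\mathcal H_U\times\mathcal H_V$, the inner product of $\mathcal H_0$ is represented by
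$$G=\begin{pmatrix}\mathrm{Id}&\Gamma^*\\\Gamma&\mathrm{Id}\end{pmatrix}.$$
We have $G^{-1}\succeq\frac23\mathrm{Id}$ and $\|G^{-1}-\mathrm{Id}\|_{\mathrm{HS}}\le\|G^{-1}\|\,\|G-\mathrm{Id}\|_{\mathrm{HS}}\le2\sqrt2\,\theta$. In this product space, evaluation at $x$ is represented by a vector $\alpha_x$. It lies in the first factor for $x\in U$ and in the second for $x\in V$. The residual covariance is $\langle\alpha_x,G^{-1}\alpha_{x'}\rangle$.

Take finitely many points in $U$ and in $V$, and choose orthonormal bases for the two spans of their representers. The residuals at these points are distributed as linear images of $X$ and $X'$ respectively, where $(X,X')\sim\mathcal N(0,A)$ and $A$ is a compression of $G^{-1}$. The eigenvalues $\lambda$ of $A$ are at least $2/3$, so $\lambda-1-\log\lambda\le(\lambda-1)^2$. Since $\mathcal N(0,\mathrm{Id})$ is a product law,
$$I(X;X')\le\mathrm{KL}[\mathcal N(0,A)\,\|\,\mathcal N(0,\mathrm{Id})]\le\tfrac12\|A-\mathrm{Id}\|_{\mathrm{HS}}^2\le4\theta^2.$$
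Taking the supremum over finite sets gives $\delta\le4\theta^2$.

*Part (2).* Choose a real, smooth, positive definite function $\chi_0$ supported in $[-\frac12,\frac12]^d$ with $\chi_0(0)=1$. Then $|\chi_0|\le1$, and $\chi_0(x)=\int e^{\mathrm i\xi\cdot x}\rho(\mathrm d\xi)$ for a probability measure $\rho$ with all moments finite. Multiplication by $e^{\mathrm i\xi\cdot x}$ has norm at most $(1+\|\xi\|_2/\kappa)^s$ on the complexification of $\mathcal H$. Hence multiplication by $\chi=\chi_0((\cdot-x_i)/R)$ has norm at most $1+C/R$.

Lemma C.1 with $v=e$ and $E=F_i$ gives $\iota(F_i)\le C/R$. For this model $a_i=0$, so the claim follows from Lemma A.1. ∎

*Proof of Theorem 4.2.* Fix a target $i$ and a cube $U\ni x_i$. Extend $\alpha=\Sigma_U^{-1}e_U$ by zeros, and put $v=e-\Sigma\alpha$. Then $v$ vanishes at the inputs in $U$. By compact support, it also vanishes at the inputs outside $U^m$. Since $\alpha^\top v=0$,
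$$\tau(E)=\tau(U)+\|v\|_E^2\quad\text{for all }E\supseteq U.\tag{8}$$

We claim that $\|v\|_{\mathbb R^d}^2\le K\|v\|_{U^{2m}}^2$. The eigenvalues of $\Sigma$ and $\Sigma_{U^{2m}}$ lie in $[\sigma^2,\sigma^2+nk(0)]$, which gives the claim with the first value of $K$. Under the spectral condition, $\mathcal H=H^s$ with an equivalent norm. Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $U^m$ and vanishes outside $U^{2m}$, with derivatives bounded independently of $U$. Its multiplier norm on $\mathcal H$ is bounded in terms of $k$ and $m$, so Lemma C.1 gives the claim with the second value of $K$.

By (8) and Bernoulli's inequality,
$$\frac{\tau(\mathbb R^d)}{\tau(U)}\le1+K\Big(\frac{\tau(U^{2m})}{\tau(U)}-1\Big)\le\Big(\frac{\tau(U^{2m})}{\tau(U)}\Big)^K.$$
Taking logarithms gives $\iota(U)\le K(\iota(U)-\iota(U^{2m}))$. That is, $\iota(U^{2m})\le\gamma\,\iota(U)$ with $\gamma=1-1/K$. Iterating, $\iota(W)\le\gamma^j\iota(F_i)$ for every $W\supseteq F_i^{2jm}$.

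Cover the targets by $n_h(\mathbf x)$ cubes $C$ of side $h$, and assign each target to one of them. The cube $W=(C+F)^{2jm}$ has side $L$. In Lemma A.1 for the task restricted to $W$, a target $i$ assigned to $C$ contributes
$$a_i+\iota(F_i)-\iota(W)\ge(1-\gamma^j)\big(a_i+\iota(F_i)\big).$$
The last bracket is its contribution to the full task. Summing over targets and cubes completes the proof. ∎

## D Proof for Subsection 4.3

*Proof of Theorem 4.3.* Order the targets by independent uniform labels. Extend both Poisson processes to $\mathbb R^d$, and add a target at the origin with its own uniform label and with observation $y$. Let $O(E)$ consist of the context and earlier target observations in $E$.

For $E\subseteq F$, let $a(E)$ be the expected divergence from $\operatorname{Law}(y\mid O(E))$ to the model's prediction given $O(E)$. For bounded $E$, let $b(E)=\mathbb E\,I(y;O(E)\mid O(E\cap F))$, where the expectation is over inputs and labels. Then $0\le b\le C_0$, and $b$ does not depend on the model.

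The Mecke formula (Last & Penrose, 2017, Theorem 4.1) expresses an expected sum over Poisson points as the integral, against the intensity, of the expected summand at an added point. With Lemma A.1 and target intensity $\lambda$, it gives $\mathcal L(M)=\lambda(A_M+B_M)$, where
$$A_M=M^{-d}\int_{Q_M}a\big(F\cap(Q_M-x)\big)\,\mathrm dx,\qquad B_M=M^{-d}\int_{Q_M}b(Q_M-x)\,\mathrm dx.$$

Let $w$ be the side of $F$, and let $M>w$. In each coordinate, $F\cap(Q_M-x)$ is untruncated for $x$ in an interval of length $M-w$. The truncations that occur in the two remaining intervals do not depend on $M$. Hence $M^dA_M$ is a polynomial in $M-w$ of degree at most $d$, with coefficients in $[0,\infty]$. It follows that
$$A_M\le\Big(\frac L{L-w}\Big)^dA_L\qquad\text{for }M\ge L>w.$$

On sets that contain $F$, the function $b$ is increasing. Let $b_\infty$ be its supremum over cubes. For each fixed $t$, the fraction of $Q_M$ within distance $t$ of the boundary tends to zero. As $b$ is bounded, $B_M\to b_\infty$.

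If $b_\infty>0$, then $B_M\le(1+\eta)B_L$ for all sufficiently large $L$ and $M$. If $b_\infty=0$, then every bounded $E$ satisfies
$$0=b(E\cup F)\ge\mathbb P(\text{no Poisson input in }F\setminus E)\,b(E),$$
so $B_M=0$ for all $M$. In either case, the required bounds on $A_M$ and $B_M$ hold beyond an $L_0$ that does not depend on the model. ∎
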